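# Persistent strong nonlinear detectability and moving horizon estimation with unknown inputs on compact domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Moreno and Streif showed that a robust unknown input state estimator (UISE) exists exactly for strongly nonlinearly detectable systems. Their moving horizon estimator (MHE) needs an additional horizon condition, which may fail for every horizon. We examine this gap for twice continuously differentiable dynamics on a compact domain with a convex state set, where the unknown input enters with uniformly full rank. We prove that the horizon condition can be met whenever every $C^1$-close model admits some UISE, robust or not. The MHE with a quadratic cost and a fixed horizon then converges exponentially with linear gains. If a UISE exists for all perturbations of size $\varepsilon$, and $L$ bounds the Jacobian of the dynamics, every rate above $L/(L+\varepsilon)$ is attained. This bound cannot be lowered in general. The main tool is a closing lemma for systems with an input, which does not require invertible dynamics.

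## I. Introduction

An estimator for a plant with unknown inputs should have an error that does not depend on those inputs. For linear systems, Hautus [2] characterized the existence of such estimators by two conditions: trajectories with zero output decay, and $\operatorname{rank}CB=\operatorname{rank}B$. For nonlinear systems, related notions have been expressed through indistinguishable trajectories [3].

General nonlinear discrete-time systems were treated by Guo, Moreno and Streif [1]. Building on [4], they introduce strong nonlinear detectability and prove that it is equivalent to the existence of a *robust* UISE [1, Thm. 7]. The estimator behind this equivalence uses the whole past. Their fixed-horizon result [1, Thm. 9] requires a storage function whose bounds satisfy a horizon condition, and they point out that no horizon need satisfy it [1, Rem. 10]. The same gap occurs for bounded disturbances. Fixed-horizon guarantees rest on exponential detectability or a contraction hypothesis [5]–[7], and otherwise practical stability is obtained [6], [8]. Exponential detectability can be derived from conditions on the linearized dynamics; see [7], [9] and, for a local result with unknown inputs, [10]. In these works the stronger property is a hypothesis.

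We derive it from the requirement that the estimation problem remain solvable after a small, time-invariant change of the model. We assume a compact domain with a convex state set and an unknown input of uniformly full rank (Assumption 1). Our contributions are as follows.

- We strengthen [1, Thm. 7] in this setting. The existence of any UISE already implies strong nonlinear detectability, which reduces to two uniqueness conditions (Theorem 4).
- For $C^2$ dynamics, we replace the hypotheses of [1, Thm. 9] by a dichotomy. Either the MHE of [1] with a quadratic cost and a fixed horizon converges exponentially with linear gains, or arbitrarily $C^1$-small changes of the model leave no UISE at all. We also bound the convergence rate in terms of the tolerated model change (Theorem 10).
- To obtain this, we prove an ergodic closing lemma for $C^2$ maps with at least one input (Lemma 8).

The strategy comes from smooth dynamics. Mañé [11] showed that persistent expansiveness forces its infinitesimal counterpart. We use Franks' method of changing Jacobians along a periodic orbit [12], and Lemma 8 plays the role of Mañé's ergodic closing lemma [14]. The closing lemmas in [13]–[15] concern autonomous diffeomorphisms or nonsingular maps and do not cover our systems. Our proof instead uses the input to create room for the perturbation.

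Section II fixes the setting. Section III treats the existence of UISEs and Section IV the MHE. Examples and conclusions follow in Sections V and VI. The closing lemma is proved in the Appendix.

*Notation:* $\mathbb I_{[a,b]}$ is the set of integers in $[a,b]$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\|g\|_{C^1}:=\max(\sup\|g\|,\sup\|Dg\|)$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. A function $\beta\in\mathcal{KL}$ is summable if $\sum_k\beta(\cdot,k)$ is bounded by a $\mathcal K$-function.

## II. Problem setup

As in [1], the system is
$$x_{k+1}=f(x_k,u_k,w_k),\qquad y_k=h(x_k,v_k).\tag{1}$$
Here $x_k\in\mathbb X\subset\mathbb R^n$ is the state, $u_k\in\mathbb U$ the known input, $w_k\in\mathbb R^q$ the unknown input, $v_k\in\mathbb V$ the noise and $y_k\in\mathbb R^p$ the output. The maps $f$ and $h$ are $C^1$ on the ambient Euclidean spaces. We write $z_k:=(x_k,u_k,w_k)$ and $\eta_k:=(v_k,y_k)$.

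**Assumption 1.** The sets $\mathbb X,\mathbb U,\mathbb V$ are nonempty and compact, and $\mathbb X$ is convex with nonempty interior. Moreover, $q\ge1$, and there is $c>0$ such that
$$\|f(x,u,w)-f(x,u,\tilde w)\|\ge c\|w-\tilde w\|\tag{2}$$
for all $(x,u)\in\mathbb X\times\mathbb U$ and $w,\tilde w\in\mathbb R^q$.

Condition (2) holds for $f=f_0(x,u)+G(x,u)w$ when $G$ has full column rank. Together with compactness, it bounds $w$ along solutions. The estimators are not given this bound.

A *solution* on an interval of integers satisfies (1) and the constraints there. A *pair* consists of two solutions on the same interval with the same known input. We write $\Delta x_k:=x_k-\tilde x_k$, and likewise for the other signals. A pair is *indistinguishable* if $\Delta\eta\equiv0$.

The estimates below are required for solutions on finite intervals, which is how they are applied in the proofs of [1]. This is equivalent to requiring them for infinite trajectories whenever each $(x,u)\in\mathbb X\times\mathbb U$ admits some $w$ with $f(x,u,w)\in\mathbb X$.

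**Definition 2** ([1]). An estimator computes $\hat x_k$ from a prior $\bar x_0\in\mathbb X$, the inputs $u_0,\dots,u_{k-1}$ and data $\bar\eta_j=(\bar v_j,\bar y_j)\in\mathbb V\times\mathbb R^p$, $j\in\mathbb I_{[0,k]}$. It is a *robust UISE* if there are $\beta\in\mathcal K_\infty$, $\beta_0\in\mathcal{KL}$ and a summable $\beta_\eta\in\mathcal{KL}$ such that
$$\beta(\|x_k-\hat x_k\|)\le\beta_0(\|x_0-\bar x_0\|,k)+\sum_{i=0}^k\beta_\eta(\|\eta_{k-i}-\bar\eta_{k-i}\|,i)\tag{3}$$
for all $k$, all solutions on $\mathbb I_{[0,k]}$, and all priors and data. It is a *UISE* if (3) is required only for $\bar y=y$.

**Definition 3** ([1]). System (1) is *strongly nonlinearly detectable* if there are $\alpha\in\mathcal K_\infty$, $\alpha_0\in\mathcal{KL}$ and a summable $\alpha_\eta\in\mathcal{KL}$ such that every pair on $\mathbb I_{[0,k]}$ satisfies
$$\alpha(\|\Delta x_k\|)\le\alpha_0(\|\Delta x_0\|,k)+\sum_{i=0}^k\alpha_\eta(\|\Delta\eta_{k-i}\|,i).\tag{4}$$

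Using separate gains for $v$ and $y$, as [1] does, gives the same notions.

An *$\varepsilon$-perturbation* of (1) is a system $(f',h')$ with the same constraint sets and $\|f'-f\|_{C^1},\|h'-h\|_{C^1}\le\varepsilon$. It satisfies Assumption 1 if $\varepsilon<c$. For all perturbations with $\varepsilon\le c/2$, condition (2) places the unknown inputs of all solutions in one fixed ball, and it gives a constant $c_w$ such that all pairs satisfy
$$\|\Delta w_k\|\le c_w(\|\Delta x_k\|+\|\Delta x_{k+1}\|).\tag{5}$$
Hence any sequence of solutions of $\varepsilon$-perturbations with $\varepsilon\to0$ has a subsequence that converges, at each time, to a solution of (1). We pass to such subsequences without further comment.

## III. Existence of unknown input state estimators

On compact domains, the comparison functions in (4) can be replaced by two qualitative conditions.

- **(H1)** Every indistinguishable pair on $\mathbb I_{(-\infty,0]}$ has $\Delta x_0=0$.
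- **(H2)** Every indistinguishable pair on $\mathbb I_{[0,1]}$ with $\Delta x_0=0$ has $\Delta x_1=0$.

**Theorem 4.** Under Assumption 1, the following are equivalent:

(a) a UISE exists;

(b) (H1) and (H2) hold;

(c) the system is strongly nonlinearly detectable;

(d) a robust UISE exists.

The implication (a)⇒(b) uses only the boundedness of $\mathbb X$.

*Proof.* (a)⇒(b). We argue as in [4]. Given an indistinguishable pair on $\mathbb I_{[0,k]}$, supply the estimator with $\bar x_0=\tilde x_0$ and $\bar\eta=\eta$. Applying (3) to the second solution gives $\hat x_k=\tilde x_k$. Applying it to the first gives $\beta(\|\Delta x_k\|)\le\beta_0(\|\Delta x_0\|,k)$, which yields (H2). For an indistinguishable pair on $\mathbb I_{(-\infty,0]}$, a time shift gives $\beta(\|\Delta x_0\|)\le\beta_0(\operatorname{diam}\mathbb X,k)$ for every $k$. This yields (H1).

(b)⇒(c). For a pair on $\mathbb I_{[0,k]}$ put
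$$E:=2^{-k}\|\Delta x_0\|+\sum_{i=0}^k2^{-i}\|\Delta\eta_{k-i}\|.$$
Let $m(r)$ be the infimum of $E$ over all $k$ and all pairs with $\|\Delta x_k\|\ge r$. Suppose that $m(r)=0$ for some $r>0$, and take a minimizing sequence.

If $k$ is constant along a subsequence, the limit is an indistinguishable pair with $\Delta x_0=0$ and $\Delta x_k\ne0$. This contradicts (H2). If $k\to\infty$, we shift time $k$ to $0$, and the limit contradicts (H1).

Thus $m$ is positive and nondecreasing on $(0,\infty)$, and infinite beyond $\operatorname{diam}\mathbb X$. It therefore dominates some $\alpha\in\mathcal K_\infty$, and $\alpha(\|\Delta x_k\|)\le E$ has the form (4).

(c)⇒(d). This is [1, Lem. 6]. Over all solutions on $\mathbb I_{[0,k]}$ with the given known input, minimize
$$\alpha_0(2\|x_0-\bar x_0\|,k)+\sum_{i=0}^k\alpha_\eta(2\|\eta_{k-i}-\bar\eta_{k-i}\|,i),$$
and let $\hat x_k$ be the final state of a minimizer. By (4), $\alpha(\|x_k-\hat x_k\|)$ is at most twice the cost of the true solution.

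(d)⇒(a) is immediate. ∎

**Remark 5.** Compactness without (2) is not enough. Let $\mathbb X=[-1,1]$, $f=\tanh w$ and $h=(\cos\pi x,\sin\pi x)$. For $k\ge1$ the output $y_k$ determines $x_k$, so a UISE exists. However, pairs with $\Delta x_0=0$, $x_1\to1$ and $\tilde x_1\to-1$ violate (4).

## IV. Unknown input state estimators with a fixed horizon

### A. Hautus' conditions for the linearizations

Along a solution, set $A_k:=\partial_xf(z_k)$, $B_k:=\partial_wf(z_k)$ and $C_k:=\partial_xh(x_k,v_k)$. A *variation* is a sequence $(\xi_k,\omega_k)$ with
$$\xi_{k+1}=A_k\xi_k+B_k\omega_k .$$
It is *hidden* if $C_k\xi_k=0$ at all times. For $\lambda\in(0,1]$, consider the following conditions.

- **(L1$_\lambda$)** Every hidden variation along a solution on $\mathbb I_{[0,\infty)}$ satisfies $\lambda^{-k}\xi_k\to0$.
- **(L2)** Along every solution on $\mathbb I_{[0,1]}$, $\operatorname{rank}(C_1B_0)=q$.

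For $\lambda=1$ these are Hautus' conditions, imposed on each linearization. No uniformity is assumed, since compactness supplies it.

**Lemma 6.** Let Assumption 1 hold. Suppose that (1) is strongly nonlinearly detectable and satisfies (L1$_\lambda$) and (L2). Then there are $\varepsilon_0,K_0>0$ and $\lambda_1\in(0,\lambda)$ such that every pair on $\mathbb I_{[0,k]}$ of every $\varepsilon_0$-perturbation satisfies
$$\|\Delta x_k\|\le K_0\Big(\lambda_1^k\|\Delta x_0\|+\sum_{i=0}^k\lambda_1^i\|\Delta\eta_{k-i}\|\Big).\tag{6}$$

*Proof.* **Step 1.** There is $K_1$ such that pairs of all sufficiently small perturbations satisfy
$$\|\Delta x_1\|\le K_1(\|\Delta x_0\|+\|\Delta\eta_1\|).\tag{7}$$
Otherwise there are pairs, of perturbations tending to zero, with $t:=\|\Delta x_1\|>0$ and $(\|\Delta x_0\|+\|\Delta\eta_1\|)/t\to0$.

If $t$ has a positive limit, the limit pair violates (H2) after we set $\tilde v_0:=v_0$. If $t\to0$, then (5) lets us assume $\Delta w_0/t\to\omega$. The mean value theorem gives $\|B_0\omega\|=1$ and $C_1B_0\omega=0$ along the limit solution, contrary to (L2).

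**Step 2.** There is an integer $T$ such that all $(1/T)$-perturbations satisfy (7), and their pairs on $\mathbb I_{[0,T]}$ satisfy
$$\min_{1\le k\le T}\lambda^{-k}\|\Delta x_k\|\le\tfrac12\|\Delta x_0\|+T\max_{0\le k\le T}\|\Delta\eta_k\|.\tag{8}$$
Consider pairs violating (8) with $T\to\infty$, and put $t:=\|\Delta x_0\|$. The violation at $k=1$ and (7) give
$$(\lambda T-K_1)\max_k\|\Delta\eta_k\|<K_1t .$$
Hence $t>0$ for large $T$, and $\max_k\|\Delta\eta_k\|/t\to0$.

Suppose that $t\to0$. By (5) and (7), the quotients $(\Delta x_k,\Delta w_k)/t$ are bounded for each $k$. Their limit is a hidden variation on $\mathbb I_{[0,\infty)}$ with $\lambda^{-k}\|\xi_k\|\ge1/2$ for all $k$. This contradicts (L1$_\lambda$). In particular, there is $T_0$ such that (8) holds with $T=T_0$ for all pairs with $\|\Delta x_0\|\le1/T_0$.

Suppose instead that $t$ has a positive limit. We obtain an indistinguishable pair of (1) on $\mathbb I_{[0,\infty)}$ with $\inf_k\lambda^{-k}\|\Delta x_k\|>0$. By (4), $\Delta x_k\to0$. The local version of (8) therefore applies from every sufficiently late time. Iterating it gives $\inf_k\lambda^{-k}\|\Delta x_k\|=0$, a contradiction.

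**Step 3.** Take $\varepsilon_0:=1/T$ and a pair on $\mathbb I_{[0,k]}$. Put $D_i:=\lambda^{-i}\|\Delta x_i\|$ and $E_i:=\lambda^{-i}\|\Delta\eta_i\|$. Repeated use of (8) gives times $0=k_0<\dots<k_l\le k$ with $k_{j+1}\le k_j+T\le k$ and $k-k_l<T$ such that
$$D_{k_{j+1}}\le\tfrac12D_{k_j}+T\sum_{i=k_j}^{k_j+T}E_i .$$
Each $E_i$ occurs in at most $T+1$ of these sums, and $l-j>(k-i)/T-1$ whenever $i\ge k_j$. We iterate the inequality and use (7) between $k_l$ and $k$. This gives
$$D_k\le K_0\Big(2^{-k/T}D_0+\sum_{i=0}^k2^{-(k-i)/T}E_i\Big)$$
with $K_0$ depending only on $T$, $K_1$ and $\lambda$. This is (6) with $\lambda_1:=2^{-1/T}\lambda$. ∎

### B. Necessity under perturbations of the model

We now turn a hidden variation that decays too slowly into an indistinguishable pair of a nearby system. The perturbation must be time-invariant, while the underlying trajectory may return arbitrarily close to itself. We therefore first replace the trajectory by a periodic one, and then make the model affine near it. The second step uses a version of Franks' lemma [12].

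**Lemma 7.** Let $g$ be $C^1$, let $p_1,\dots,p_l$ be distinct points, and let $\|G_i-Dg(p_i)\|<\varepsilon$ for all $i$. Then there is $g'$ with $\|g'-g\|_{C^1}<\varepsilon$ and $g'(p)=g(p_i)+G_i(p-p_i)$ near each $p_i$.

*Proof.* Add to $g$ the terms
$$\chi(\|p-p_i\|)\,\big(g(p_i)+G_i(p-p_i)-g(p)\big).$$
Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ near $0$, vanishes beyond $\delta$, and satisfies $|r\chi'(r)|\le\delta$. A slowly varying function of $\log r$ has these properties. For small $\delta$ the supports are disjoint. As $\delta\to0$, the $C^1$ norm of the $i$-th term is at most $\|G_i-Dg(p_i)\|+o(1)$. ∎

The first step is the following closing lemma, proved in the Appendix.

**Lemma 8.** Let $f$ be $C^2$ and $q\ge1$. Let $(z_k,\theta_k,g_k)_{k\ge0}$ be a stationary ergodic process. Suppose that $z_k=(x_k,u_k,w_k)$ lies in a fixed bounded set, $x_{k+1}=f(z_k)$, $\theta_k\in\mathbb R^n$ is a unit vector, and $\log g_0$ is integrable with mean $\ell$. Let $\delta>0$.

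Then, for almost every realization, there are times $i<j$, a map $f'$ with $\|f'-f\|_{C^1}\le\delta$, and points $z'_k=(x'_k,u_k,w'_k)$, $i\le k<j$, with the following properties, where $x_j':=x_j$.

(i) $\|\theta_i-\theta_j\|\le\delta$ and $\prod_{k=i}^{j-1}g_k\ge e^{(\ell-\delta)(j-i)}$.

(ii) $x'_i=x'_j$. For $i\le k<j$, we have $x'_{k+1}=f'(z'_k)$ and $\|z'_k-z_k\|\le\delta$.

(iii) The point $z'_i$ differs from all other $z'_k$. For $i<k,l<j$, $z'_k=z'_l$ implies $z_k=z_l$. For $i<k,l\le j$, $x'_k=x'_l$ implies $x_k=x_l$.

From now on, $L>0$ is an upper bound for $\|Df(z)\|$ over all $z\in\mathbb X\times\mathbb U\times\mathbb R^q$ with $f(z)\in\mathbb X$.

**Proposition 9.** Let Assumption 1 hold and let $f$ be $C^2$. If $\varepsilon>0$ and every $\varepsilon$-perturbation admits a UISE, then (L2) holds, and (L1$_\lambda$) holds for every $\lambda\in(L/(L+\varepsilon),1]$.

*Proof.* Suppose that one of the conditions fails, and fix $\varepsilon'$ with $(1/\lambda-1)L<\varepsilon'<\varepsilon$. By Theorem 4, it suffices to construct an $\varepsilon$-perturbation that violates (H1) or (H2).

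**Step 1: the state constraint.** We claim that it is enough to find, for every $d>0$, an $\varepsilon'$-perturbation $(f',h')$ with a violating pair whose states lie within distance $d$ of $\mathbb X$. Its unknown inputs must lie in a ball independent of $d$.

Translate so that $0\in\operatorname{int}\mathbb X$. For $\tau\in(0,1)$ define
$$f_\tau(x,u,w):=\tau f(x/\tau,u,w),\qquad h_\tau(x,v):=h(x/\tau,v).$$
By convexity, $\tau^{-1}\mathbb X$ contains the $d$-neighborhood of $\mathbb X$ for some $d>0$. Take $(f',h')$ for this $d$. Multiplying the states of its pair by $\tau$ gives a violating pair of $(f'_\tau,h'_\tau)$ in $\mathbb X$.

Let $\chi$ be a fixed smooth cutoff that equals $1$ on $\mathbb X\times\mathbb U$ times the ball of unknown inputs. The map
$$f+\chi\cdot(f_\tau-f)+(f'-f)_\tau$$
equals $f'_\tau$ on that set, and we treat $h$ in the same way. The resulting system is at distance at most $\varepsilon'/\tau+o(1)$ from (1) as $\tau\to1$. The $o(1)$ term does not depend on $(f',h')$, which proves the claim.

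**Step 2: (L2) fails.** Then $C_1B_0\omega=0$ for some $\omega\ne0$, and $B_0\omega\ne0$ by (2). Using Lemma 7, replace $f$ near $z_0$ and $h$ near $(x_1,v_1)$ by their affine approximations. For small $s\neq0$, the inputs $w_0$ and $w_0+s\omega$ then produce different states with the same output. This violates (H2).

**Step 3: (L2) holds and (L1$_\lambda$) fails.** Let $\Omega$ be the set of sequences $(z_k,v_k,\theta_k,\omega_k,g_k)_{k\ge0}$ in which $(z_k,v_k)$ is a solution and
$$\|\theta_k\|=1,\qquad C_k\theta_k=0,\qquad A_k\theta_k+B_k\omega_k=g_k\theta_{k+1},\qquad g_k\ge0.$$
These relations give $C_{k+1}B_k\omega_k=-C_{k+1}A_k\theta_k$. By (L2) and compactness, $\omega_k$ and $g_k$ are uniformly bounded. Hence $\Omega$ is compact in the product topology, and the shift maps it into itself.

Take a hidden variation with $\lambda^{-k}\xi_k\not\to0$. It never vanishes, because (L2) would then keep it at zero. Normalizing it gives a point of $\Omega$ with $\prod_{k<l}g_k=\|\xi_l\|/\|\xi_0\|$. Along a subsequence of $l$, the averages $l^{-1}\sum_{k<l}\log g_k$ have lower limit at least $\log\lambda$.

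A weak limit of the corresponding empirical measures is shift-invariant. The function $\log g_0$ is upper semicontinuous and bounded above, so its mean under this limit is at least $\log\lambda$. By the ergodic decomposition [16], some ergodic measure on $\Omega$ also has mean $\ell\ge\log\lambda$.

Apply Lemma 8 to this measure with a small $\delta$. We obtain a periodic orbit $z'_i,\dots,z'_{j-1}$ of a map $\delta$-close to $f$. Attach the noise $v_k$ and the direction $\theta_k$ to $x'_k$ for $i<k\le j$. The point $x'_i=x'_j$ thus carries $v_j$ and $\theta_j$.

Using Lemma 7, make the model affine near this orbit, with the following Jacobians.

- At $z'_k$, $i<k<j$, the dynamics have Jacobian $(e^\delta/\lambda)Df(z_k)$.
- At $z'_i$ the same formula is used, with the block $A_i$ replaced by $A_i+A_i(\theta_i-\theta_j)\theta_j^\top$. This block maps $\theta_j$ to $A_i\theta_i$.
- At $(x'_k,v_k)$, $i<k\le j$, the output map has Jacobian $Dh(x_k,v_k)$.

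By (iii), these prescriptions agree at repeated points. The total change of the model is at most $(1/\lambda-1)L+o(1)$ as $\delta\to0$. For small $\delta$ it is less than $\varepsilon'$.

The new periodic solution carries a hidden variation with the attached directions. By (i), one period multiplies this variation by
$$(e^\delta/\lambda)^{j-i}\prod_{k=i}^{j-1}g_k\ge1 .$$
Its continuation to $\mathbb I_{(-\infty,0]}$ is therefore bounded and nowhere zero. Add a small multiple of it to the periodic solution. Since the model is affine near the orbit, the result is an exact second solution with the same $u$, $v$ and $y$. This pair violates (H1), and its states lie within $2\delta$ of $\mathbb X$. Step 1 now applies. ∎

### C. MHE-based robust UISE

The design in [1] starts from a storage function $V$ on $\mathbb X\times\mathbb X$. For some $\mu\in(0,1)$, $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\sigma_v,\sigma_y\in\mathcal K$, it satisfies
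$$\begin{aligned}&\alpha_1(\|x-\tilde x\|)\le V(x,\tilde x)\le\alpha_2(\|x-\tilde x\|),\\&V(x_1,\tilde x_1)\le\mu V(x_0,\tilde x_0)+\sum_{k=0}^1\big(\sigma_v(\|\Delta v_k\|)+\sigma_y(\|\Delta y_k\|)\big),\end{aligned}\tag{9}$$
where the second line holds for all pairs on $\mathbb I_{[0,1]}$. Theorem 9 of [1] further assumes the horizon condition
$$2\mu^N\alpha_2\big(2\alpha_1^{-1}(r)\big)<\rho r\qquad\text{for all }r>0,\tag{10}$$
with some $\rho\in(0,1)$.

When $\alpha_2(r)=\sigma_v(r)=\sigma_y(r)=c_0r^2$, the cost in [1] is a constant multiple of
$$J=\mu^{N_k}\|\hat x_{k-N_k|k}-\hat x_{k-N_k}\|^2+2\sum_{j=0}^{N_k}\mu^{j-1}\|\hat\eta_{k-j|k}-\bar\eta_{k-j}\|^2,\tag{11}$$
where $N_k:=\min(N,k)$. It is minimized over all solutions on $\mathbb I_{[k-N_k,k]}$ with the given known input. The estimate $\hat x_k$ is the final state of a global minimizer, which exists by compactness. When $k=N_k$, the prior in (11) is $\bar x_0$. We denote this estimator by $\mathrm{MHE}(\mu,N)$.

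**Theorem 10.** Let Assumption 1 hold and let $f$ be $C^2$. The following are equivalent.

(a) For some $\varepsilon>0$, every $\varepsilon$-perturbation of (1) admits a UISE.

(b) System (1) is strongly nonlinearly detectable and satisfies (L1$_1$) and (L2).

(c) There are $\varepsilon_0,c_0>0$, $\mu\in(0,1)$ and $N$ such that every $\varepsilon_0$-perturbation satisfies (9) and (10) with $\alpha_1(r)=r^2$ and $\alpha_2(r)=\sigma_v(r)=\sigma_y(r)=c_0r^2$.

(d) There are $\varepsilon_0,K>0$, $\mu,\lambda\in(0,1)$ and $N_0$ such that, for every $\varepsilon_0$-perturbation and every $N\ge N_0$, the estimator $\mathrm{MHE}(\mu,N)$ of that system satisfies
$$\|x_k-\hat x_k\|\le K\Big(\lambda^k\|x_0-\bar x_0\|+\sum_{i=0}^k\lambda^i\|\eta_{k-i}-\bar\eta_{k-i}\|\Big)\tag{12}$$
for all $k$ and all solutions, priors and data.

Moreover, if (a) holds with a given $\varepsilon$, then (d) holds for every prescribed $\lambda\in(L/(L+\varepsilon),1)$.

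*Proof.* Suppose that (a) holds. Theorem 4 and Proposition 9 give (b), and also (L1$_\lambda$) for every $\lambda\in(L/(L+\varepsilon),1)$.

Suppose that (b) holds. Lemma 6 gives (6) with some $\lambda_1<1$, and we choose $\lambda\in(\lambda_1,1)$. For the last assertion of the theorem, we instead apply Lemma 6 with the prescribed $\lambda$, which again gives $\lambda_1<\lambda$. In both cases, fix $\mu\in(\lambda_1^2,\lambda^2)$. By (6) and the Cauchy–Schwarz inequality, there is $c_0\ge1$ such that
$$\|\Delta x_k\|^2\le c_0\Big(\mu^k\|\Delta x_0\|^2+\sum_{i=0}^k\mu^i\|\Delta\eta_{k-i}\|^2\Big)\tag{13}$$
for all pairs of all $\varepsilon_0$-perturbations. Choose $N_0$ with $8c_0\mu^N<\lambda^{2N}$ for all $N\ge N_0$.

To prove (c), fix an $\varepsilon_0$-perturbation. As in the converse constructions of [1], [4], let $V(x,\tilde x)$ be the supremum of $\|x-\tilde x\|^2$ and of all numbers
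$$\mu^{-k}\|\Delta x_k\|^2-c_0\sum_{i=0}^k\mu^{-i}\|\Delta\eta_i\|^2,\tag{14}$$
taken over $k\ge0$ and pairs on $\mathbb I_{[0,k]}$ starting at $(x,\tilde x)$. By (13),
$$\|x-\tilde x\|^2\le V(x,\tilde x)\le c_0\|x-\tilde x\|^2.$$

Now take a pair on $\mathbb I_{[0,1]}$. Prefixing it to any pair starting at $(x_1,\tilde x_1)$ shows that the number (14) of the latter is at most $\mu V(x_0,\tilde x_0)+c_0\|\Delta\eta_0\|^2$. Using (14) with $k=1$ gives the same bound for $\|\Delta x_1\|^2-c_0\|\Delta\eta_1\|^2$. Together these prove (9). Condition (10) reads $8c_0\mu^N<\rho$, and it holds with $\rho=\lambda^{2N}$.

To prove (d), we follow the comparison argument of [7]. Apply (13) to the true and the optimal solution on the window. By optimality,
$$\|x_k-\hat x_k\|^2\le2c_0(J^{\rm true}+J^{\rm opt})\le4c_0J^{\rm true}.$$
Put $d_k:=\|\eta_k-\bar\eta_k\|$. Then
$$\|x_k-\hat x_k\|^2\le4c_0\mu^{N_k}\|x_{k-N_k}-\hat x_{k-N_k}\|^2+\frac{8c_0}{\mu}\sum_{j=0}^{N_k}\mu^jd_{k-j}^2,$$
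with $\bar x_0$ on the right when $k=N_k$. We iterate this bound, using $4c_0\mu^N<\lambda^{2N}$ and $\mu<\lambda^2$. Each $d_j$ occurs in at most two windows, so
$$\|x_k-\hat x_k\|^2\le4c_0\lambda^{2k}\|x_0-\bar x_0\|^2+\frac{16c_0}{\mu}\sum_{j=0}^k\lambda^{2j}d_{k-j}^2 .$$
Taking square roots gives (12).

Finally, (d) implies (a) by Definition 2. Under (c), the inequalities (9) give (H1) and (H2) for all small perturbations, and Theorem 4 yields (a). ∎

**Remark 11.** The estimators in (a) may be discontinuous, may use unbounded memory, and need not tolerate output errors. Their comparison functions may depend arbitrarily on the perturbation. Under the assumptions of Theorem 10, a system for which (10) cannot be met is thus a $C^1$-limit of systems that have no UISE.

## V. Examples

**A batch reactor.** The example of [1] has $\mathbb X=[0,4]^3$ and
$$\begin{aligned}x^a_{k+1}&=x^a_k+0.25\,(0.2x^b_k-0.5x^a_kx^c_k-2w_k+0.2x^c_k),\\x^b_{k+1}&=x^b_k-0.25\,(0.2x^b_k-0.5x^a_kx^c_k),\\x^c_{k+1}&=x^c_k+0.25\,(0.2x^b_k-0.5x^a_kx^c_k+w_k-0.1x^c_k).\end{aligned}$$
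The quantities $x^a$ and $x^a+x^b+x^c$ are measured with additive noise. Since $x^a$ is measured, (H2) and (L2) hold. The data also determine $s:=x^b+x^c$, and
$$(x^a_{k+1}+2s_{k+1})-(x^a_k+2s_k)=0.25\,\big(0.2s_k-(0.2+0.5x^a_k)x^c_k\big).$$
The data at times $k$ and $k+1$ therefore determine $x_k$. Together with (H2), this gives (H1). Differentiating the identity shows that every hidden variation on $\mathbb I_{[0,\infty)}$ vanishes. So Theorem 10(b) holds, and no storage function has to be computed.

**Persistence cannot be omitted.** On $\mathbb X=[-\frac12,\frac12]^2$, consider
$$x^a_{k+1}=w_k,\qquad x^b_{k+1}=x^b_k-(x^b_k)^3,\qquad y_k=x^a_k+v_k .$$
Every solution on $\mathbb I_{(-\infty,0]}$ has $x^b\equiv0$. Hence (H1) and (H2) hold, and a robust UISE exists.

If (9) and (10) held, the choice $r=\alpha_1(\|\Delta x_0\|/2)$ would give $\|\Delta x_N\|<\|\Delta x_0\|/2$ for all indistinguishable pairs with $\Delta x_0\neq0$. This is false near the origin. Thus no storage function satisfies (10), whatever the horizon.

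**The rate is sharp.** Let $\nu\in[\frac12,1)$, and on $\mathbb X=[-1,1]^2$ consider
$$x^a_{k+1}=\nu w_k,\qquad x^b_{k+1}=\nu x^b_k,\qquad y_k=\Gamma x^a_k+v_k .$$
Here $L=c=\nu$. Fix $\varepsilon\in(0,1-\nu)$ and $\nu'\in(\nu+\varepsilon,1)$. We claim that, for large $\Gamma$, every indistinguishable pair of every $\varepsilon$-perturbation satisfies $\|\Delta x_1\|\le\nu'\|\Delta x_0\|$.

Such pairs obey $\Gamma|\Delta x^a_k|\le\varepsilon\|\Delta x_k\|$. If the claim failed for arbitrarily large $\Gamma$, we could normalize $(\Delta x_0,\Delta w_0)$ to unit length and pass to a limit. The limit would have $\Delta x^a_0=\Delta x^a_1=0$, $|\Delta x^b_1|\ge\nu'|\Delta x^b_0|$, and
$$\nu^2(\Delta w_0)^2+(\Delta x^b_1-\nu\Delta x^b_0)^2\le\varepsilon^2\big((\Delta w_0)^2+(\Delta x^b_0)^2\big).$$
This is impossible, since $\nu>\varepsilon$ and $\nu'-\nu>\varepsilon$.

By the claim and Theorem 4, every $\varepsilon$-perturbation admits a UISE. On the other hand, the solutions $x_k=(0,\pm\nu^k)$ are indistinguishable, so no estimator satisfies (12) with $\lambda<\nu$. As $\varepsilon\uparrow1-\nu$, the bound $L/(L+\varepsilon)$ tends to $\nu$.

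## VI. Conclusions

Under Assumption 1, the existence of a UISE, the existence of a robust UISE and strong nonlinear detectability coincide. If the dynamics are also $C^2$, these properties persist under $C^1$-small model changes exactly when the quadratic fixed-horizon MHE converges exponentially, with linear gains, for all nearby models. The size of the tolerated change bounds the convergence rate.

The constant $K$ and the horizon $N_0$ come from compactness arguments and are not explicit. Noncompact state sets, which [1] allows, and perturbations that are small in $C^2$ are not covered.

## References

[1] Y. Guo, J. A. Moreno and S. Streif, "Strong nonlinear detectability and moving horizon estimation for nonlinear systems with unknown inputs," arXiv:2511.23385, 2025.

[2] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[3] J. A. Moreno, E. Rocha-Cózatl and A. Vande Wouwer, "A dynamical interpretation of strong observability and detectability concepts for nonlinear systems with unknown inputs: application to biochemical processes," *Bioprocess Biosyst. Eng.*, vol. 37, 2014.

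[4] D. A. Allan, J. B. Rawlings and A. R. Teel, "Nonlinear detectability and incremental input/output-to-state stability," *SIAM J. Control Optim.*, vol. 59, 2021.

[5] D. A. Allan and J. B. Rawlings, "Robust stability of full information estimation," *SIAM J. Control Optim.*, vol. 59, 2021.

[6] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," *Automatica*, vol. 150, 2023.

[7] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[8] W. Hu, "Generic stability implication from full information estimation to moving-horizon estimation," arXiv:2105.10125.

[9] V. Andrieu, B. Jayawardhana and L. Praly, "Transverse exponential stability and applications," *IEEE Trans. Autom. Control*, vol. 61, 2016.

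[10] H. El-Hussieny, "Locating contact on tendon-driven continuum robots from tendon measurements alone via constrained moving horizon estimation," arXiv:2611.09877, 2026.

[11] R. Mañé, "Expansive diffeomorphisms," in *Dynamical Systems – Warwick 1974*, Lecture Notes in Math., vol. 468, Springer, 1975.

[12] J. Franks, "Necessary conditions for stability of diffeomorphisms," *Trans. Amer. Math. Soc.*, vol. 158, 1971.

[13] C. C. Pugh, "The closing lemma," *Amer. J. Math.*, vol. 89, 1967.

[14] R. Mañé, "An ergodic closing lemma," *Ann. of Math.*, vol. 116, 1982.

[15] L. Wen, "The $C^1$ closing lemma for non-singular endomorphisms," *Ergodic Theory Dynam. Systems*, vol. 11, 1991.

[16] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.

## Appendix

*Proof of Lemma 8.* We select an almost closed piece of the trajectory that rarely passes near its own beginning. A short excursion of the unknown input moves its first point away from all the others. The gap can then be closed at that point by a perturbation with small derivative.

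Set $b:=(n+2)(n+4)$ and $\bar a:=bn+1$.

**Step 1: detours.** A *detour at time $i$*, of length $T\ge0$, is a variation with
$$\xi_i=0,\qquad\|\omega_i\|=1,\qquad\xi_k\ne0\quad(i<k\le i+T),\qquad\xi_{i+T+1}=0 .$$
We put $\zeta_k:=(\xi_k,0,\omega_k)$ for $i\le k\le i+T$, and $\zeta_k:=0$ afterwards. The detour is *$\kappa$-bounded* if $T\le\kappa$, all $\|\zeta_k\|\le\kappa$, and $\|\xi_k\|\ge1/\kappa$ for $i<k\le i+T$. The existence of a $\kappa$-bounded detour is a closed condition on the trajectory, so the events below are measurable.

Among any $n+1$ times, at least one admits a detour. To see this, start from $\xi=0$ and apply multiples of a fixed unit input at those times only. The value of $\xi$ after the last of them is a linear map from $\mathbb R^{n+1}$ to $\mathbb R^n$, so it has a nonzero kernel vector. Start at the first nonzero input of this vector, normalize, and stop when $\xi$ is next zero.

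Thus each realization has at most $n$ times without a detour. By stationarity, almost surely there are none.

Let $\kappa_i$ be the least positive integer $\kappa$ such that time $i$ admits a $\kappa$-bounded detour and
$$\prod_{k=i}^{i+l-1}g_k\ge e^{(\ell-\delta)l}\qquad\text{for all }l\ge\kappa.\tag{15}$$
By Birkhoff's theorem, all $\kappa_i$ are almost surely finite.

A *move* replaces a time $i$ by a time in $\mathbb I_{[i,i+\kappa_i]}$. Call $i_0$ *good* if every sequence of at most $\bar a$ moves from $i_0$ stays in $\mathbb I_{[i_0,i_0+K]}$. Choose the integer $K$ so that time $0$ is good with positive probability. By Birkhoff's theorem, the good times almost surely have positive density. Fix such a realization.

Below, $M$ is a large integer, and constants in $O(\cdot)$ do not depend on $M$. Put
$$\gamma:=M^{-b},\qquad t:=M^{n+4}\gamma=M^{-(n^2+5n+4)} .$$
Note that $t^2\le\gamma$.

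**Step 2: a sparse loop.** Partition $\mathbb R^n$ into cubes of side $\gamma$, and the unit sphere into finitely many sets of diameter at most $\delta$. The *type* of time $k$ consists of the cube containing $x_k$, the set containing $\theta_k$, and the residue of $k$ modulo $K+1$. There are $O(1)$ types per cube and $O(M^{bn})$ types in total.

An *$a$-block* is an interval $\mathbb I_{[lM^a,(l+1)M^a-1]}$ with an integer $l\ge0$. The *level* $a(k)$ is the least $a\in\mathbb I_{[1,\bar a]}$ such that the $a$-block of $k$ contains a later time of the same type. Call $k$ *bad* if it has no level, or if, for $R=2M$ or $R=M^{n+5}$,
$$\#\{l\text{ in the }a(k)\text{-block of }k:\ \|x_l-x_k\|\le R\gamma\}>M^2R^n.\tag{16}$$

We show that the bad times have upper density $O(1/M)$. A time without a level is the last of its type in its $\bar a$-block. Such times have upper density $O(M^{bn-\bar a})=O(1/M)$.

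Next fix $a$, $R$ and an $a$-block. Each state is within $R\gamma$ of $O(R^n)$ cubes. Hence only $O(M^{a-2})$ cubes are within $R\gamma$ of $x_l$ for more than $M^2R^n$ times $l$ of the block. A time of level $a$ is the last of its type in one of the $M$ sub-blocks, so each cube accounts for $O(M)$ such times. The block therefore has $O(M^{a-1})$ times of level $a$ that satisfy (16). Summing over $a\le\bar a$ and both values of $R$ proves the density bound.

For large $M$, there is consequently a good time $i_0$ such that $\mathbb I_{[i_0,i_0+K]}$ contains no bad time. Starting from $i_0$, make moves that strictly lower the level for as long as possible. After at most $\bar a-1$ moves, we reach a time $i$ such that $\kappa_i\le K$ and every $k\in\mathbb I_{[i,i+\kappa_i]}$ is not bad and has $a(k)\ge a(i)$.

Let $j>i$ be a time of the same type in the $a(i)$-block of $i$. Then $j-i>K$ and $\|x_j-x_i\|\le\sqrt n\,\gamma$. Property (i) follows from the definition of the types and from (15).

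Fix a $\kappa_i$-bounded detour at $i$, of length $T$. Since the blocks are nested, $\mathbb I_{[i,j]}$ lies in the $a(k)$-block of each $k\in\mathbb I_{[i,i+T]}$. For these $k$ and both values of $R$,
$$\#\{l\in\mathbb I_{[i,j]}:\|x_l-x_k\|\le R\gamma\}\le M^2R^n.\tag{17}$$

**Step 3: the amplitude of the detour.** For $s\in[0,t]$, define
$$z'_i:=(x_j,u_i,w_i+s\omega_i),\qquad z'_k:=z_k+s\zeta_k\quad(i<k<j).$$
Let $e_k:=x'_{k+1}-f(z'_k)$ for $i\le k<j$, and put
$$\mathcal R(z,d):=f(z)+Df(z)d-f(z+d).$$
Then $e_k=\mathcal R(z_k,s\zeta_k)$ for $k>i$, and $e_i=\mathcal R(z_i,s\zeta_i)+O(\gamma)$. Since $f$ is $C^2$ and $t^2\le\gamma$, all $e_k$ are $O(\gamma)$. They vanish for $k>i+T$.

We choose $s$ such that
$$\|z'_i-z'_l\|\ge M\gamma\qquad(i<l<j),\tag{18}$$
$$\|z'_k-z'_l\|\ge Mt^2\|\zeta_k-\zeta_l\|\qquad(i<k\le i+T,\ \ i<l<j).\tag{19}$$

For $l>i+T$, (18) can fail only if $\|x_l-x_i\|\le2M\gamma$. By (17), there are $O(M^{n+2})$ such $l$. Since $\|\omega_i\|=1$, each excludes an interval of values of $s$ of length at most $2M\gamma$. For $i<l\le i+T$, we have $\|\zeta_l-\zeta_i\|\ge\|\xi_l\|\ge1/K$, so the excluded interval has length at most $2KM\gamma$. In total, (18) excludes a set of measure $O(M^{n+3}\gamma)=O(t/M)$.

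For given $k$ and $l$, (19) fails on an interval of length at most $2Mt^2$. For large $M$, it can fail only if
$$\|x_k-x_l\|\le2KMt^2+2Kt\le Mt=M^{n+5}\gamma .$$
By (17), at most $KM^{n^2+5n+2}$ index pairs are concerned. Hence (19) excludes a set of measure at most
$$2KM^{n^2+5n+3}t^2=2Kt/M.$$

For large $M$, a set of $s\in[0,t]$ of positive measure therefore satisfies both (18) and (19). We also discard the finitely many $s$ at which two distinct points $z_k,z_l$ with $i<k,l<j$, or two distinct states $x_k,x_l$ with $i<k,l\le j$, are moved to the same place. Together with (18), this gives (iii).

**Step 4: the perturbation.** For $z$ in a fixed ball and $\|d\|\le Kt$, both partial derivatives of $\mathcal R$ are $O(t)$. For the index pairs in (19), it follows that
$$\begin{aligned}\|e_k-e_l\|&\le O(t)\big(\|z_k-z_l\|+t\|\zeta_k-\zeta_l\|\big)\\&\le O(t)\big(\|z'_k-z'_l\|+2t\|\zeta_k-\zeta_l\|\big)\\&\le O(1/M)\,\|z'_k-z'_l\|.\end{aligned}$$
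For $k=i$, the same final bound follows from (18), because all errors are $O(\gamma)$. For $k,l>i+T$, both errors vanish.

Thus $z'_k\mapsto e_k$ is a well-defined map on a finite set, of size $O(\gamma)$ and with Lipschitz constant $O(1/M)$. Extend each component to the whole space with the same bounds. Mollify at a sufficiently small scale, and remove the remaining interpolation errors with bump functions of fixed disjoint supports. This gives a smooth map $\varphi$ with $\varphi(z'_k)=e_k$ and $\|\varphi\|_{C^1}=O(1/M)$.

Finally, $\|z'_k-z_k\|=O(t)$. For large $M$, the map $f':=f+\varphi$ therefore satisfies (ii) and $\|f'-f\|_{C^1}\le\delta$. ∎
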